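# ON THE PERFORMANCE OF GREEDY PAGE REPLACEMENT WITH A RANKED DEPENDENT REFERENCE STRING

Claude

*Autonomous unpublished manuscript*

## Introduction

This paper deals with page replacement in a two-level memory when the references are dependent. A program has $n$ pages, of which $m$ fit into the first level ($2\le m<n$). A reference to an absent page is a *page fault*. Arató, Benczúr and Krámli [2] consider two ways of charging for faults. In *case A* the first level may be rearranged free of charge before each reference. In *case B*, which is ordinary demand paging, the referenced page has to be brought in and every exchange is charged.

For independent references with unknown probabilities, they show that the least frequently used (LFU) strategy minimizes the expected loss among symmetric strategies in both cases. Case A needs only one fact: the more frequent of two pages is the more likely to be referenced next. Case B needs a separate induction, carried out in [3]. We ask how much that one fact gives in case B when independence is dropped.

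Let the pages carry a ranking in which only the referenced page can move, and only upwards. Fixed priorities, frequencies, and the exponentially discounted frequencies of the LRFU strategy [9] are such rankings. Call the reference string *ranked* if, given the past, a higher page is always at least as likely to come next as a lower one. The *greedy* strategy removes the lowest resident page at each fault. It uses no numerical probabilities.

Aho, Denning and Ullman [1] proved the greedy strategy optimal for independent references with a fixed known ranking. The LRU stack model has also been solved (see [5]). For dependent references, rules based on the probability of the next reference have been used as heuristics [13] and, with free rearrangement, as bounds [12]. On general Markov chains several natural rules lose a factor of order $m$ [8].

The best earlier guarantee that we know for the greedy strategy on ranked strings is a factor 2. The removed page is referenced before any other given resident page with probability at most $1/2$, so the strategy is a dominating distribution algorithm in the sense of Lund, Phillips and Reingold [10]. Pabbaraju and Vakilian [11] showed that such algorithms are within a factor 2 of the best non-anticipating strategy, and that some of them lose a factor of at least 1.5907.

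After the preparations of § 1, we prove in § 2 that on every ranked string the expected loss of the greedy strategy is at most $4/3$ times that of the best non-anticipating strategy. The constant is sharp, also for LFU.

In § 3 we give a sufficient condition for exact optimality. In § 4 we verify it for the Bayesian model of [2] with a family of non-uniform priors, for LFU on urn schemes with any nondecreasing weight function, and for LRFU on self-exciting strings with exponential forgetting. Finally we show that for independent, identically distributed linear Hawkes processes with a smooth positive nonincreasing kernel ($n=3$, $m=2$), only exponential kernels admit a strategy that is optimal for every horizon.

## 1. Ranked reference strings

Let $\eta_1,\dots,\eta_\nu$ be the reference string. Its length may be random, with $E\nu<\infty$, and we put $\eta_t=0$ for $t>\nu$. The string is adapted to a filtration $(\mathcal F_t)$, which may contain other observations, such as the times of the references. Conditioning on $\mathcal F_t$ is denoted by $P_t$ and $E_t$. We write $T+y$ and $T-y$ for adding a page to a set and deleting a page from it.

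A *strategy* is an adapted sequence $S=(S_t)$ of $m$-element sets of pages, with $S_0$ given and $\eta_t\in S_t$ for $1\le t\le\nu$. Randomized strategies are included by adjoining an independent variable to $\mathcal F_0$. The risk is that of case B:

$$v(S)=E\sum_{t\ge1}|S_t\setminus S_{t-1}|.$$

A strategy is *optimal* if it minimizes the risk among all strategies with the same $S_0$.

As usual, it suffices to consider *demand* strategies, which exchange one page at a fault and do nothing otherwise. Indeed, given $S$, let $S'$ remove at each of its faults a page outside $S_t$. Each exchange of $S$ raises the number of its pages missing from $S'$ by at most one, and each exchange of $S'$ lowers that number by one. Hence $S'$ has never made more exchanges than $S$.

DEFINITION 1. A *ranking* is an adapted sequence of linear orders $\succ_t$ on the pages such that $\succ_{t+1}$ arises from $\succ_t$ by moving $\eta_{t+1}$ upwards by zero or more places. The string is *ranked* by it if

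$$i\succ_t j\quad\text{implies}\quad P_t(\eta_{t+1}=i)\ge P_t(\eta_{t+1}=j).\tag{1}$$

Suppose that each page has a score which changes only when that page is referenced, and does not then decrease. The *ranking by score* starts from any order consistent with the scores. It moves the referenced page above the pages whose scores it now strictly exceeds. With the frequencies as scores, the greedy strategy is LFU.

Let $K_t$ consist of $S_0$ and the pages referenced up to time $t$. Every demand strategy has $S_t\subset K_t$. Let $T_t$ be the set of the $m-1$ highest pages of $K_t$, and let $G_t$ be the memory content under the greedy strategy $G$.

The next lemma is essentially known. See Bender, Das, Farach-Colton and Tagliavini [4, Lemma 8], where such rankings appear as monotone families of orders.

LEMMA 1. *We have $G_t=T_t+e_t$ for some page $e_t$. Let $\eta_{t+1}=y\ne0$.*

(a) *If $y\in T_t$, then $T_t$, $e_t$ and the relative order of the pages outside $T_t$ do not change.*

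(b) *If $y\notin T_t$, then $G_{t+1}=T_t+y$. Either $T_{t+1}=T_t$ and $e_{t+1}=y$, or $e_{t+1}$ is both the lowest page of $T_t$ and the highest page of $K_{t+1}\setminus T_{t+1}$. In both cases every $m$-element subset of $K_{t+1}$ containing $y$ contains a page $\preceq_{t+1}e_{t+1}$.*

*Proof.* We use induction, starting from $G_0=K_0$. The pages of $K_t\setminus T_t$ other than $y$ stay below all pages of $T_t$. Hence $T_{t+1}\subset T_t+y$, which gives (a).

In (b), either $y=e_t$ or the greedy strategy replaces $e_t$ by $y$. The two alternatives correspond to $y$ being, or not being, the lowest page of $T_t+y$ at time $t+1$. For the last assertion, take $y$ in the first alternative and any page of the subset outside $T_{t+1}$ in the second. ∎

## 2. The bound 4/3

THEOREM 1. *For every ranked string, every initial content and every strategy $S$,*

$$v(G)\le\tfrac43\,v(S).$$

*For all $2\le m<n$ the constant is best possible, both for constant rankings and for the ranking by frequency.*

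*Proof.* Let $S$ be a demand strategy. We omit the index $t$ and mark quantities at time $t+1$ with a prime. Put $U=S\setminus T$ and $k=|T\setminus S|$. Then $|U|=k+1$, and $U$ lies below $T$. Let $h$ be the highest page of $U$. Define the potential

$$\Phi=\begin{cases}0&\text{if } e\succeq h,\\ 1&\text{if } e\prec h\text{ and } e\succeq u\text{ for some }u\in U,\\ 2&\text{if } e\text{ is below all pages of }U\text{ and }k\ge1,\\ 3&\text{if } e\text{ is below all pages of }U\text{ and }k=0.\end{cases}$$

Initially $U=\{e\}$, so $\Phi=0$. Lemma 1 gives two facts about a reference to $y$.

(i) If $y\in T$, then $e$ and the order outside $T$ are unchanged. The set $U$ is unchanged if $y\in S$. Otherwise it loses at most one page and gains none.

(ii) If $y\notin T$, then $\Phi'\le1$. If moreover $y\succeq h$, then $\Phi'=0$.

Put

$$\Delta(y)=3\cdot 1\{y\notin G\}-4\cdot1\{y\notin S\}+\Phi'-\Phi,$$

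and $\Delta(0)=0$. We show that $E_t\Delta(\eta_{t+1})\le0$. Since $\Phi\ge0$, summation over $t$ then gives $3v(G)\le4v(S)$.

If $y\notin G\cup S$, then $\Delta(y)\le3-4+1=0$. If $y\in G\cap S$, then $\Phi'\le\Phi$. This follows from (i) for $y\in T$, and from (ii) for $y=e\in U$. It remains to consider $T\setminus S$, $U-e$, and the page $e$ if $e\notin U$.

*Case $\Phi=0$.* For $y\in G\setminus S$ we have $\Phi'=0$, so $\Delta(y)=-4$. For $y\in S\setminus G$ we have $\Delta(y)\le4$. These two sets have equal size and the first lies above the second, so (1) gives the claim.

*Case $\Phi=1$.* Here $k\ge1$. We have $\Delta(h)=2$, and $\Delta(y)\le3$ for the other pages of $U-e$. For $z\in T\setminus S$, we have $\Delta(z)\le-2$ if $k=1$. If $k\ge2$, then $\Phi'\le2$ and $\Delta(z)\le-3$.

If $e\notin U$, then $\Delta(e)\le-4$, and we pair $e$ with the lowest page of $U$, which is below $e$. Whether or not $e\in U$, exactly $k$ pages of $U-e$ are now unpaired, and $h$ is among them. Pair them with the pages of $T\setminus S$. By (1), no pair makes a positive contribution.

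*Case $\Phi=2$.* We have $\Delta(e)<0$, $\Delta(h)=1$, and $\Delta(y)\le2$ for the other $k$ pages of $U$. The bounds on $U$ add up to $2k+1$. For $z\in T\setminus S$ we have $\Delta(z)\le-3$ if $k=1$, and $\Delta(z)\le-4$ if $k\ge2$. These bounds add up to at most $-(2k+1)$, and (1) again applies.

*Case $\Phi=3$.* Here $T\subset S$, $U=\{h\}$, $\Delta(h)=0$ and $\Delta(e)<0$.

This proves the inequality.

For sharpness, take the constant ranking $1\succ2\succ\dots\succ n$, with $S_0=\{1,\dots,m\}$ and $\nu=N$. Write $z=m-1$, $j=m$, $x=m+1$. If $z$ is the most recently referenced of these three pages, let the next reference be uniform on $\{1,\dots,m\}$. Otherwise let it be uniform on $\{1,\dots,m+1\}$. This string is ranked, and for $m=2$ it is a Markov chain on three pages.

Let $S$ be the demand strategy that exchanges only $z$ and $x$. The greedy strategy exchanges only $j$ and $x$. Consider a cycle which begins with a reference to $x$ when both contents are $S_0$, and ends with the first reference to $j$ after the next $z$. At its end both contents are again $S_0$.

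In each cycle $S$ has two faults. Before $z$ occurs, let $a$ and $b$ be the expected numbers of further greedy faults in the cycle when $G$ holds $x$ and $j$, respectively. Then

$$a=\tfrac13+\tfrac13a+\tfrac13(1+b),\qquad b=\tfrac13b+\tfrac13(1+a),$$

so $a=5/3$. Thus $G$ has on average $1+a=8/3$ faults per cycle. The process regenerates at the ends of the cycles, with finite mean spacing. Hence $v(G)/v(S)\to4/3$ as $N\to\infty$.

For the ranking by frequency, precede this string by $mN$ references to page 1, then $(m-1)N$ references to page 2, and so on, ending with $N$ references to page $m$. To preserve (1), produce each required letter $l$ of this prefix by a uniform draw from $\{1,\dots,l\}$, and end the string if the result is not $l$. The ranking by frequency then never changes. Neither strategy has a fault unless the prefix is completed, so the ratio of the risks is the same as before. ∎

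*Remark.* LFU can fail to be optimal even if, in addition to (1), the conditional probabilities depend symmetrically on the frequencies alone. Let $n=3$, $m=2$, $\nu=8$. Let the next reference be uniform on the two most frequent pages when the sorted frequencies are $(3,2,1)$ or $(4,2,1)$, and uniform on all pages otherwise. At the last reference of $1,1,1,2,2,3$, LFU removes page 2 and expects $11/12$ further faults. By removing page 1 one can attain $2/3$.

## 3. Optimality of the greedy strategy

In both examples, a reference to a high page favours a middle page over a low one more than a reference to the middle page itself does. We now exclude this behaviour.

For a set $T$ and a page $y\notin T$, let $q_t(y\mid T)$ be the $P_t$-probability that some page outside $T$ is referenced after time $t$ and that the first such page is $y$. The *advantage* of $j$ over $x$ is

$$D_t(j,x\mid T)=q_t(j\mid T)-q_t(x\mid T).$$

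DEFINITION 2. A ranked string is *reinforcing* if the following holds whenever $|T|=m-1$, $z\in T$, and the pages $j\succ_t x$ lie below all pages of $T$:

$$E_t\big[1\{\eta_{t+1}=z\}\big(1-D_{t+1}(j,x\mid T)\big)\big]\ \ge\ E_t\big[1\{\eta_{t+1}=j\}\big(1-D_{t+1}(e,x\mid T+j-e)\big)\big].\tag{2}$$

Here $e$ is the lowest page of $T+j$ after the reference to $j$. Thus $e$ is either $j$ or the lowest page of $T$.

For independent references with a constant ranking, the two advantages in (2) are equal, and (2) follows from (1). This is the situation of [1].

For $x\in K_t\setminus T_t$, let $V_t(x)$ be the conditional expected number of faults after time $t$ of the greedy strategy started from $T_t+x$.

LEMMA 2. *For a ranked string and $j,x\in K_t\setminus T_t$,*

$$V_t(x)-V_t(j)=D_t(j,x\mid T_t).$$

*This quantity is nonnegative if $j\succeq_t x$.*

*Proof.* By the argument of Lemma 1, the contents $T_t+x$ and $T_t+j$ do not change until the first reference $y$ outside $T_t$. Both then become $T_t+y$. This gives the identity. Furthermore,

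$$q_t(y\mid T_t)=\sum_{u\ge t}E_t\big[1\{\eta_{t+1},\dots,\eta_u\in T_t\}\,P_u(\eta_{u+1}=y)\big].$$

On the event inside the expectation, $j$ and $x$ keep their relative order. Hence (1) gives the inequality term by term. ∎

THEOREM 2. *For a reinforcing string the greedy strategy is optimal from every initial content.*

*Proof.* Let $S$ be a demand strategy, and let $x_t$ be the lowest page of $S_t$. Then $x_t\in K_t\setminus T_t$. Put $W_t=V_t(x_t)$. In effect, we let $S$ replace all its pages except the lowest by $T_t$ without charge. We claim that

$$W_t\le E_t\big[\,|S_{t+1}\setminus S_t|+W_{t+1}\big].\tag{3}$$

Since $W_0=v(G)$ and $EW_t\le E(\nu-t)^+\to0$, the theorem follows from (3) by summation.

Write $T=T_t$, $x=x_t$ and $y=\eta_{t+1}$. By Lemma 1, $W_t=E_tL$, where $L=0$ for $y=0$, and otherwise

$$L=\begin{cases}V_{t+1}(x)&\text{if }y\in T,\\ 1\{y\ne x\}+V_{t+1}(e_{t+1})&\text{if }y\notin T.\end{cases}$$

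Let $M$ be the expression under the expectation in (3). By Lemma 2, $W_{t+1}\ge V_{t+1}(u)$ whenever $u\in K_{t+1}\setminus T_{t+1}$ and $S_{t+1}$ contains a page $\preceq_{t+1}u$.

If $y\in T\cap S_t$, then $x\in S_{t+1}$, so $M\ge L$. If $y=x$, or if $y$ is a page outside $T\cup S_t$, then $M\ge L$ by the last assertion of Lemma 1(b).

The remaining pages form the sets $T\setminus S_t$ and $S_t\setminus(T+x)$, which have equal size. Match them in pairs $(z,j)$. In each pair $j$ lies below $T$ and above $x$.

If $y=z$, then $S$ has a fault and retains at least one of $j$ and $x$. Therefore

$$M-L\ge1+V_{t+1}(j)-V_{t+1}(x)=1-D_{t+1}(j,x\mid T).$$

If $y=j$, then $S$ has no fault and retains $x$. With $e=e_{t+1}$,

$$M-L\ge V_{t+1}(x)-1-V_{t+1}(e)=-\big(1-D_{t+1}(e,x\mid T+j-e)\big).$$

By (2), each pair makes a nonnegative contribution to $E_t(M-L)$. This proves (3). ∎

*Remark.* Greedy contents of different capacities stay nested if they start nested: a page removed from the larger is either absent from the smaller or is its lowest page. Consider a hierarchy with several levels whose loss is a nonnegative combination of the numbers of pages moved up across the boundaries. Theorem 1 applies to it boundary by boundary. So does Theorem 2, if (2) holds for each capacity.

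## 4. The LFU and LRFU strategies

We consider four models. In the first three, $\nu=N$ is fixed, only the references are observed, and $f_i$ is the current frequency of page $i$.

(a) *The Bayesian model.* Given $p=(p_1,\dots,p_n)$, the references are independent with distribution $p$. The prior is a probability measure proportional to $\prod_i p_i^{a_i}\,\mu(dp)$, where the $a_i\ge0$ are real and $\mu$ is a permutation-invariant $\sigma$-finite measure. The score of page $i$ is $a_i+f_i$.

Taking $a_i=0$ and $\mu$ uniform on the permutations of one vector gives the model of [2], [3]. All Dirichlet priors are also included.

(b) *Urn schemes.* The next reference is $i$ with probability $g(f_i)/\sum_l g(f_l)$, where $g$ is any positive nondecreasing function. The score is $f_i$, so the greedy strategy is LFU.

(c) *Weighted frequencies.* The score and the reference probabilities are

$$s_t(i)=a_i+\sum_{u\le t}w_u1\{\eta_u=i\},\qquad P_t(\eta_{t+1}=i)=\alpha_t+\beta_ts_t(i).$$

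All the constants are nonnegative and are chosen so that the probabilities sum to one. This includes probabilities proportional to $\alpha+\sum_{u\le t}\gamma^{t-u}1\{\eta_u=i\}$, with $\alpha>0$ and $0<\gamma\le1$. For these the greedy strategy is LRFU.

(d) *Independent self-exciting pages.* The pages are referenced at the points of independent point processes on $[0,H]$, with $E\nu<\infty$. The references and their times are observed. At any moment, let $\lambda_i(\cdot)$ be the hazard function, assumed integrable, of the next reference to $i$ on the remaining interval. We assume that there is a ranking in which $i\succ j$ always implies $\lambda_i\ge\lambda_j$ pointwise. We also assume that a reference to a page does not lower its hazard function at any point.

For example, page $i$ may have intensity $\varphi\big(\sum_u\exp(-\gamma(v-u))\big)$ at time $v$, where $u$ runs over its earlier references. Here $\gamma\ge0$, and $\varphi$ is any nonnegative nondecreasing function of at most linear growth. The score is $\sum_u\exp(\gamma u)$, and the greedy strategy is again LRFU.

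THEOREM 3. *In each of the models* (a)–(d) *the string is reinforcing. Hence the greedy strategy is optimal for every capacity, horizon and initial content.*

*Remark.* The strategy does not depend on $\mu$, $g$, $\alpha_t$, $\beta_t$ or $\varphi$. It is thus optimal even against strategies which know them.

*Proof.* Fix $t,T,z,j,x$ as in Definition 2. In (a)–(c) we may assume $t<N$, and we put $r=N-t-1$.

(a) Let $\bar E$ denote posterior expectation at time $t$. We use the usual transposition argument, as in [2, Lemma 1]. Suppose that $i\succeq_t k$, and let $p^*$ be $p$ with coordinates $i$ and $k$ interchanged. For bounded $\psi$,

$$\bar E\psi\ge0\quad\text{if}\quad\psi(p)\ge0\ \text{ and }\ \psi(p)+\psi(p^*)\ge0\ \text{ whenever }p_i\ge p_k.\tag{4}$$

Indeed, the posterior density $\omega$ with respect to $\mu$ satisfies $\omega(p)\ge\omega(p^*)$ when $p_i\ge p_k$. Therefore $\omega(p)\psi(p)+\omega(p^*)\psi(p^*)\ge0$. Taking $\psi=p_i-p_k$ gives (1).

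Put $\sigma=\sum_{i\in T+j}p_i$ and

$$Q(u)=u^r+(1-\sigma+p_x)\sum_{l=0}^{r-1}u^l.$$

This function is nonnegative and nondecreasing for $u\ge0$. It is unchanged when coordinates of $p$ in $T+j$ are permuted. Given $p$, one minus the advantage of $y\in T+j$ over $x$, relative to $T+j-y$, equals

$$1-(p_y-p_x)\sum_{l=0}^{r-1}(\sigma-p_y)^l=Q(\sigma-p_y).$$

Thus (2) reads

$$\bar E\big[p_zQ(\sigma-p_j)-p_jQ(\sigma-p_e)\big]\ge0.$$

If $e=j$, apply (4) to the pair $(z,j)$ and $\psi=(p_z-p_j)Q(\sigma-p_j)$. Here

$$\psi(p)+\psi(p^*)=(p_z-p_j)\big(Q(\sigma-p_j)-Q(\sigma-p_z)\big)\ge0.$$

If $e\in T$, then $z\succeq_t e\succ_t j$. Split the integrand into

$$(p_z-p_e)Q(\sigma-p_j)\qquad\text{and}\qquad p_eQ(\sigma-p_j)-p_jQ(\sigma-p_e).$$

These satisfy (4) for the pairs $(z,e)$ and $(e,j)$, respectively.

(b) Condition (1) is clear. Let $A(f,\Lambda)$ be the probability that $r$ successive references lie in $T$, when the frequency vector on $T$ is $f$ and the other pages have total weight $\Lambda$.

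We use Rubin's embedding of an urn in continuous time (see [6]). Run independent birth processes $X_i$, $i\in T$, started from $f_i$, with rate $g(l)$ in state $l$. We may take $g$ constant beyond $N$, so they do not explode. Let $Y$ be their total number of births, and let $\tau$ be an independent exponential time of rate $\Lambda$. Then

$$A(f,\Lambda)=P_f\big(Y(\tau)\ge r\big).$$

In particular, $A$ is nondecreasing in $f$ and nonincreasing in $\Lambda$.

Now take the values of $f$ and $\Lambda$ at time $t$. Put $c=(g(f_j)-g(f_x))/\Lambda\in[0,1]$, and let $1_z$ be the unit vector of $z$. Omitting the common denominator $\sum_l g(f_l)$, the left side of (2) is

$$g(f_z)\big[1-c\big(1-A(f+1_z,\Lambda)\big)\big].\tag{5}$$

If $e=j$, put $\delta=g(f_j+1)-g(f_j)\ge0$. The right side of (2) is then

$$g(f_j)\Big[1-\frac{c\Lambda+\delta}{\Lambda+\delta}\big(1-A(f,\Lambda+\delta)\big)\Big].$$

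This is at most (5), because the fraction is at least $c$ and $A(f,\Lambda+\delta)\le A(f+1_z,\Lambda)$.

If $e\in T$, then $f_j=f_e$, and the right side of (2) is (5) with $e$ in place of $z$. It therefore suffices to prove

$$g(f_z)A(f+1_z,\Lambda)\ge g(f_e)A(f+1_e,\Lambda).\tag{6}$$

Let $B(u)$ count the births of a single process up to time $u$, and let a subscript on $P$ or $E$ denote its initial state. For every integer $k$,

$$g(a)\big[P_{a+1}(B(u)\ge k)-P_a(B(u)\ge k+1)\big]=E_a\big[g(a+B(u));\,B(u)=k\big].$$

For $k\ge0$, the two sides are the backward and forward expressions for $\frac{d}{du}P_a(B(u)\ge k+1)$. For $k<0$ both vanish. Conditioning on $\tau$ and on the other processes gives, for $i\in T$,

$$g(f_i)A(f+1_i,\Lambda)=g(f_i)P_f\big(Y(\tau)\ge r+1\big)+E_f\big[g(X_i(\tau));\,Y(\tau)=r\big].$$

The first term on the right is at least as large for $i=z$ as for $i=e$, since $f_z\ge f_e$. The same holds for the second term. On paths where $X_z$ and $X_e$ meet by time $\tau$, interchanging them after their first meeting preserves both the law and $Y$, so these paths contribute equally. On the other paths $X_z(\tau)>X_e(\tau)$. This proves (6).

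(c) Condition (1) is again clear. For $y\in T+j$ and $T'=T+j-y$,

$$1-D_{t+1}(y,x\mid T')=P_{t+1}(\eta_{t+2},\dots,\eta_N\in T')+\sum_{i\notin T+j}q_{t+1}(i\mid T')+q_{t+1}(x\mid T').$$

Let $u$ be the total score of $T'$ at time $t+1$. After $l$ further references in $T'$, the probability of another one is

$$(m-1)\alpha_{t+1+l}+\beta_{t+1+l}\,(u+w_{t+2}+\dots+w_{t+1+l}).$$

During such a run the pages outside $T+j$ keep the scores they had at time $t$. Consequently $1-D_{t+1}$ is a nonnegative nondecreasing function of $u$, and it is the same function on both sides of (2).

Let $\sigma$ be the total score of $T+j$ at time $t$. On the left of (2) we have $u=\sigma+w_{t+1}-s_t(j)$. On the right we have $u=\sigma+w_{t+1}-s_{t+1}(e)$. Since $s_{t+1}(e)\ge s_t(j)$, inequality (2) follows from (1).

(d) Given the past, the waiting times of the pages are independent. The density of the next reference being to $i$ at time $v$ is $\lambda_i(v)$ times a factor common to all pages. This proves (1), and shows that the density for $z$ is everywhere at least that for $j$.

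It remains to compare the two advantages in (2), given that the next reference occurs at $v$. Each is computed from a race of independent waiting times. The pages outside $T+j$ enter both races with the same hazards. The remaining participant has the old hazard $\lambda_j$ on the left, and the current hazard of $e$ on the right.

The latter is at least $\lambda_j$. If $e\in T$, this holds because $e\succ_t j$. If $e=j$, it holds because a reference does not lower the hazard. A larger hazard makes this participant stochastically earlier, which cannot lower its chance of winning or raise that of $x$. Thus the advantage on the right is at least that on the left, and (2) follows. ∎

Exponential forgetting keeps the hazard functions of different pages from crossing. For the linear processes of Hawkes [7] we have the following converse.

THEOREM 4. *Let $n=3$ and $m=2$. Let the pages be referenced independently, each with intensity $\lambda_0+\sum_u\kappa(v-u)$ at time $v$, where $u$ runs over its earlier references. Assume that $\lambda_0>0$ and that $\kappa$ is positive, nonincreasing and continuously differentiable on $[0,\infty)$. A strategy which is optimal on $[0,H]$ for every $H$ exists if and only if $\kappa(u)=\kappa(0)\exp(-\gamma u)$ for some $\gamma\ge0$.*

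*Proof.* Sufficiency follows from Theorem 3(d). Suppose that $\kappa$ is not exponential and that some strategy is optimal for all $H$. By § 1 we may take it to be a demand strategy. For each fixed $H$, its decisions are almost surely conditionally optimal.

The total intensity is bounded by a linear function of the number of past references. Hence, after a bounded number of references, the expected number of references beyond the first $r$ in a further interval of length $\delta$ is $O(\delta^{r+1})$.

Choose $a,b>0$ with $\kappa'(a)/\kappa(a)<\kappa'(b)/\kappa(b)$. Then $\kappa'(a)<0$, and so $\kappa(a)<\kappa(0)$. Moving $a$ slightly, we can arrange that $k\kappa(a)=l\kappa(b)$ for positive integers $k,l$. It follows that

$$c=l\kappa'(b)-k\kappa'(a)>0.$$

Call the pages $i,j,z$. Fix $H_1>\max(a,b)$, and put $H_0=H_1-\varepsilon$ and $H_2=H_1+2\varepsilon$ for small $\varepsilon>0$. Consider first the following idealized history:

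- $k$ references to $i$ and $k+1$ references to $z$ at time $H_1-a$;
- $l$ references to $j$ at time $H_1-b$;
- references to $i$, $j$, $z$, in this order, at time $H_0$.

After this history we have, uniformly on $[H_0,H_2]$,

$$\lambda_i(v)-\lambda_j(v)=-c(v-H_1)+o(\varepsilon),$$

and $\lambda_z$ exceeds both $\lambda_i$ and $\lambda_j$ by $\kappa(a)+o(1)$.

If only the next two references are charged, it is therefore optimal to keep $z$. So keeping $z$ is optimal up to $O(\varepsilon^3)$ for the full loss. As in Lemma 2, for $H=H_1$ or $H_2$ the minimal conditional risk from $\{z,j\}$ minus that from $\{z,i\}$ is

$$\int_{H_0}^{H}(\lambda_i-\lambda_j)(v)\exp\Big(-\int_{H_0}^v(\lambda_i+\lambda_j)\Big)\,dv+O(\varepsilon^3).$$

This equals $c\varepsilon^2/2+o(\varepsilon^2)$ for $H=H_1$, and $-3c\varepsilon^2/2+o(\varepsilon^2)$ for $H=H_2$. Fix $\varepsilon$ so small that the leading terms dominate the errors.

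Now move the references to distinct times, each by less than $\delta$. Place the last references to $i$ and $j$, in this order, before $H_0$, and the last reference to $z$ after $H_0$. Such histories have positive probability. For small $\delta$ the two signs persist, since the integral is continuous in the reference times and the $O(\varepsilon^3)$ bound is uniform.

If the last reference to $j$ is a fault, the memory then holds $\{i,z\}$. At that moment $\lambda_i-\lambda_z$ is close to $\kappa(0)-\kappa(a)>0$. Let $\delta'<\delta$ be the time left until $H_0$. For the horizon $H_0$, removing $z$ has conditional risk $\delta'\lambda_z+O(\delta'^2)$, and removing $i$ has conditional risk $\delta'\lambda_i+O(\delta'^2)$. For small $\delta$ the strategy must therefore remove $z$.

Thus, with or without that fault, the memory holds $\{i,j\}$ when $z$ is referenced. The strategy must now remove $j$ to be optimal for $H_1$, and $i$ to be optimal for $H_2$. This is a contradiction. ∎
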